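# How Many A/B Tests? Minimax Rates for Budgeted Continuous Treatment Assignment Under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that divides a budget among its users often learns the division from one A/B test. We determine what each further test is worth in the worst case. The treatment is a dose in a convex set of fixed dimension $m$, outcomes are bounded, mean value is concave in the dose, and mean cost is convex. For any class of $N$ policies, $R$ tests on $n$ users in total yield a policy, possibly outside the class, whose budget-penalized value is within $(\log N/n)^{\beta_R}$ of the best in the class, up to logarithmic factors. Here

$$\beta_R=\tfrac12\Big(1-\big(\tfrac{m}{m+2}\big)^R\Big).$$

This exponent is optimal for every $m$ and $R$. For a scalar dose it is $1/3$, $4/9$ and $13/27$ after one, two and three tests. About $\log\log n/\log(1+2/m)$ tests are necessary and sufficient for the rate $n^{-1/2}$, up to logarithms. The general procedure enumerates the policy class, so the guarantee is statistical. For a scalar dose we also give a simpler procedure whose error adapts to the size of the attainable gain.

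## 1 Introduction

Take an advertising platform that has just tested several bid multipliers on its users. It can now choose a multiplier for each cohort and deploy the result. It can also use the data to design a second test. Each test takes weeks, so the number of tests is a scarcer resource than the number of users. How much does the second test add, and when is there no point in running another?

Betlei et al. (2026) address the first option. Their Unit Value Equalization Tree (UVET) fits power laws to a single five-level test and divides the budget in closed form. They note that a power law is a stronger assumption than diminishing returns, and they leave the sample complexity of the allocation open. We study that question with the power law replaced by a shape constraint, and with the number of tests as a parameter.

Earlier guarantees come in two kinds. *Smoothing methods* compare a policy with nearby logged doses (Kallus and Zhou, 2018; Krishnamurthy et al., 2020). They handle general policy classes, and for Lipschitz responses their error is of order $n^{-1/(m+2)}$. *Convex bandit methods* reach $n^{-1/2}$ up to logarithms (Bubeck et al., 2017; Lattimore, 2020), but they redesign the experiment after every user. Results for a few batches cover finitely many treatments, correctly specified models, or problems without user features.

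Features are the obstacle. With one response curve, a second test can zoom in on the best dose found so far. With an arbitrary policy class, the curve at a given feature vector may be impossible to estimate, and policies of equal average value may disagree about every user. We show that one can zoom without estimating any curve. Concavity lets us merge the neighborhoods of all the proposed doses into one short chain of nested sets, with negligible loss on average over policies. Replaying the test log then turns this average guarantee into a guarantee for each policy.

**Contributions**

- **An upper bound for every finite policy class.** For bounded outcomes, concave value and convex cost, $R$ tests attain the exponent $\beta_R$ (Theorem 1). No smoothness is needed, and the class need not contain the globally optimal policy.
- **A matching lower bound.** No procedure improves the exponent, even when the cohorts and costs are known (Theorem 2).
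- **Small gains with a scalar dose.** One test centered on the reference dose recovers any fixed share below one of the attainable gain. In the worst case it needs no more users than a fully adaptive experiment, up to logarithms (Theorems 2 and 3).

Appendix A discusses related work and Appendix B contains the proofs.

## 2 Problem formulation

Users have i.i.d. features $X$ with an unknown distribution. Doses lie in a convex body $A\subset\mathbb R^m$, that is, a compact convex set with nonempty interior. A bid multiplier has $m=1$, and a discount combined with a bid has $m=2$. Giving dose $\alpha$ to a user with features $x$ produces a value and a cost $(Y^v,Y^c)\in[0,1]^2$, independently across users, with unknown means $v(x,\alpha)$ and $c(x,\alpha)$.

### 2.1 Cost-constrained assignment

A policy $\psi$ maps features to a possibly random dose. We write $v(\psi)$ and $c(\psi)$ for its expected value and cost. Given a budget $C\in[0,1]$, its *score* is

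$$S(\psi)=v(\psi)-(c(\psi)-C)_+=\min_{\lambda\in[0,1]}F_\lambda(\psi),\qquad F_\lambda(\psi)=v(\psi)-\lambda\,(c(\psi)-C).$$

We call $\lambda$ a *price*. Larger penalties on overspending are obtained by scaling down the value.

Let $\Pi$ be a class of $N$ deterministic policies. A *lottery* assigns each user to a policy at random, with fixed probabilities. Let $S^*$ be the best score of a lottery over $\Pi$. The *regret* of a policy $\psi$ is $S^*-S(\psi)$. The learned policy need not belong to $\Pi$.

We take $C$ as known. If it is the cost of a reference treatment, a control group in the first test estimates it at rate $n^{-1/2}$. Our first test does not depend on $C$, so this leaves the rates unchanged.

### 2.2 Diminishing returns and repeated tests

**Diminishing returns assumption.** Throughout,

$$v(x,\cdot)\text{ is concave and }c(x,\cdot)\text{ is convex on }A,\quad\text{for every }x.\tag{1}$$

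Power laws with value elasticity in $[0,1]$ and cost elasticity at least one satisfy (1). This includes all eight fitted leaves in Table 16 of Betlei et al. (2026). Unlike a power law, (1) is preserved when different users are pooled. By Jensen's inequality, replacing a random dose by its mean never lowers the score.

**Procedures with $R$ tests.** In each test, a procedure assigns doses to a batch of new users and only then observes their outcomes. The size and design of a test may depend on all earlier tests. After at most $R$ tests and $n\ge2$ users in total, the procedure returns a policy.

**Notation.** For a failure probability $\zeta\in(0,1)$, set

$$\theta=\frac m{m+2},\qquad \beta_R=\frac{1-\theta^R}{2},\qquad \sigma^2=\frac{\log n\,\log(Nn/\zeta)}{n}.$$

The symbol $k_m$ denotes a positive constant that depends only on $m$ and may change between uses.

## 3 The nested-core approach

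### 3.1 Main guarantee

**Theorem 1 (Upper bound).** *Assume (1). For every $A,\Pi,R,n$ and $\zeta$, there is a procedure with $R$ tests whose regret is at most $k_m\sigma^{2\beta_R}$ with probability at least $1-\zeta$.*

**Corollary 1 (Hard budget).** *Suppose also that a known policy costs at most $C-\rho$, for a known $\rho>0$. Then, with probability at least $1-\zeta$, a procedure with $R$ tests returns a policy of cost at most $C$. Its value is at least that of every lottery over $\Pi$ of cost at most $C$, minus $k_m\sigma^{2\beta_R}/\rho$.*

### 3.2 Cores and smoothed doses

Write $|K|$ for volume, normalized so that $|A|=1$, and $\langle h\rangle_K$ for the mean of a function $h$ over $K$. For a convex body $K\subset A$, define its enlargement

$$K^+=A\cap\big(K+\kappa(K-K)\big),\qquad \kappa=\kappa_0+3(m+1)(2\kappa_0+1),\quad \kappa_0=2m^{m+1}.$$

The inequality $|K-K|\le\binom{2m}{m}|K|$ of Rogers and Shephard (1957) gives $|K^+|\le(4\kappa+4)^m|K|$.

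**Configurations.** A *configuration* at $x$ gives each $\pi\in\Pi$ a convex body $K_\pi\subset A$, its *core*, such that:

1. $\pi(x)\in K_\pi^+$;
2. the cores are nested, and distinct cores have distinct volume classes $\lfloor\log_2|K|\rfloor$.

The *design* $q$ of a configuration is the average, over its distinct cores $K$, of the uniform density on $K^+$. By the second condition, the number of distinct cores depends on their volumes and not on $N$.

**Smoothed doses.** For $\delta\in(0,1]$, let $\mu_\pi$ be the density of

$$\pi(x)+\delta T\,(Z-\pi(x)),\tag{2}$$

where $Z$ is uniform on $K_\pi$ and $T$ is independent with density $(m+1)t^m$ on $[0,1]$. Write $\mu_\pi[h]=\int h\,\mu_\pi$. Contracting toward a core is an idea of Bubeck et al. (2017).

**Proposition 1 (Smoothing).** *Let $h$ be bounded and concave on $A$, and let $\delta'=\delta(m+1)/(m+2)$.*

*(a) $\mu_\pi[h]\ge(1-\delta')h(\pi(x))+\delta'\langle h\rangle_{K_\pi}$.*

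*(b) $\mu_\pi$ is supported in $K_\pi^+$ and is at most $(m+1)\delta^{-m}/|K_\pi|$.*

*(c) If $h$ is upper semicontinuous, the set $L_\pi=\{\alpha\in K_\pi^+:h(\alpha)\ge\mu_\pi[h]\}$ is a convex body with*

$$|L_\pi|\ge\frac{\delta^m|K_\pi|}{3(m+1)},\qquad \pi(x)\in L_\pi+3(m+1)(L_\pi-L_\pi).$$

Suppose there are at most $J$ distinct cores, and put

$$W=k_0J\delta^{-m},\qquad k_0=3(m+1)(4\kappa+4)^m.$$

By (b), $\mu_\pi\le Wq$, so one test with design $q$ evaluates every smoothed policy. By (a), smoothing loses at most a fraction $\delta$ of the gap between a policy and its core.

### 3.3 Merging the cores

To repeat this step, we need new cores that are as good as the smoothed doses and are again nested.

**Proposition 2 (Merging).** *Fix a configuration at $x$ with at most $J$ distinct cores, a probability vector $w$ on $\Pi$, and $\tau>0$. There is a random configuration $(K'_\pi)$ at $x$, taking finitely many values, with the following properties.*

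*(a) Every new core $K'$ satisfies $\mathbf 1_{K'}/|K'|\le Wq$. Its volume is at least $\delta^m/(3(m+1))$ times that of the smallest old core.*

*(b) For every concave $h:A\to[-1,1]$,*

$$\mathbb E\sum_\pi w_\pi\langle h\rangle_{K'_\pi}\ \ge\ \sum_\pi w_\pi\,\mu_\pi[h]-\tau.$$

The distribution of the new configuration does not depend on $h$. It therefore applies to a user whose response curve is unknown.

### 3.4 The procedure

Proposition 2 protects only a weighted average of policies. By part (a), however, the loss of each policy can be estimated from the test just completed. We replay its log and raise the weights of the policies that lose. This is done at every price on a grid, and one price is then selected to design the next test.

A *rule* $\omega$ assigns a random configuration to each $x$. The test sizes $n_r$, accuracies $b_r$ and smoothing parameters $\delta_r$ are given in (3) in Appendix B.3, and $W_r=k_0J\delta_r^{-m}$.

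**Algorithm 1: Nested-core design**

Start from the rule $\omega_0$ whose cores all equal $A$, and from the price interval $I_0=[0,1]$. For $r=1,\dots,R$:

1. **Test.** For each user $t\le n_r$, draw a configuration from $\omega_{r-1}(x_t)$ and a dose $\alpha_t$ from its design $q_t$. Record the outcomes. Let $\mu_{t,\pi}$ be the density (2) with $\delta=\delta_r$.

2. **Replay.** For each $\lambda\in\{0,1/n,\dots,1\}$, go through the log in order. At user $t$, set
$$w_{t,\pi}\propto\exp\Big(\frac{b_r}{W_r}\sum_{s<t}\ell_{s,\pi}\Big).$$
Draw new cores from Proposition 2, using $w_t$, $\tau=1/n$ and fresh randomness. Let $u_{t,\pi}$ be their uniform densities, and set
$$\ell_{t,\pi}=\frac{\mu_{t,\pi}(\alpha_t)-u_{t,\pi}(\alpha_t)}{q_t(\alpha_t)}\,(Y_t^v-\lambda Y_t^c).$$

3. **Form candidates.** The rule $\omega_r^\lambda$ draws a configuration from $\omega_{r-1}(x)$, draws $t\le n_r$ uniformly, and applies Proposition 2 with $w_t$. The candidate policy $\psi_{r,\lambda,\pi}$ gives a uniform dose in the core of $\pi$ under this rule.

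4. **Certify.** For each candidate, let $\hat v$ and $\hat c$ be the averages over $t$ of $Y^v_t$ and $Y^c_t$ multiplied by $u_{t,\pi}(\alpha_t)/q_t(\alpha_t)$. Its certified line is
$$\underline F_{\lambda'}=\hat v-3b_r-\lambda'(\hat c+3b_r-C),\qquad\lambda'\in[0,1].$$
Let $D_r$ be the maximum of the certified lines from tests $1,\dots,r$, and let $\underline S_r=\min_{[0,1]}D_r$.

5. **Select a price.** Set $I_r=\{\lambda\in I_{r-1}:D_r(\lambda)\le\underline S_r+60b_r\}$, keeping $I_{r-1}$ if this set is empty. Let $\omega_r=\omega_r^\lambda$ for a grid price $\lambda$ nearest to the midpoint of $I_r$.

Return the lottery over candidates whose averaged certified line has the largest minimum.

## 4 Optimality and small gains

### 4.1 Lower bound

**Theorem 2 (Lower bound).** *Let $A=[-1,1]^m$ and $0<G\le1/(8m)$. Suppose the features identify $2M$ equally likely cohorts, and measure regret against all assignments of one dose per cohort. There are a known affine cost and a budget such that every procedure with $R$ tests has expected regret at least*

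$$k_m\,G\,\min\Big\{1,\frac{M}{nG^2}\Big\}^{\beta_R}$$

*on some instance satisfying (1). In that instance, value and cost increase in each coordinate of the dose. The reference dose $0$ spends exactly the budget, and its regret is at most $G$.*

Consider trees with at most $2M$ leaves, $p\ge2M$ candidate splits and arbitrary leaf doses. Rounding the doses (Appendix B.3, Step 1) gives a finite class with $\log N\le k_mM\log(pn)$. Take $\zeta=1/n$ in Theorem 1 and $G=1/(8m)$ in Theorem 2. For $M\le n$, the worst-case expected regret for such trees is then $(M/n)^{\beta_R}$, up to logarithms.

Table 1: The optimal exponent $\beta_R$.

| Dose dimension | 1 test | 2 tests | 3 tests | 4 tests | Limit |
|---|---|---|---|---|---|
| $m=1$ | 1/3 | 4/9 | 13/27 | 40/81 | 1/2 |
| $m=2$ | 1/4 | 3/8 | 7/16 | 15/32 | 1/2 |
| $m=3$ | 1/5 | 8/25 | 49/125 | 272/625 | 1/2 |

### 4.2 Scalar doses

The gains that Betlei et al. (2026) report on their advertising data are about one percent. In such a case the quantity of interest is the share of the gain that is lost.

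**Theorem 3 (Dependence on the gain).** *Assume (1) with $m=1$. Fix a reference dose $\alpha_0$ and let $G=(S^*-S(\alpha_0))_+$. There is a procedure with $R$ tests, which does not know $G$, whose regret is at most*

$$k_1\big(\sigma+G^{1-2\beta_R}\sigma^{2\beta_R}\big)$$

*with probability at least $1-\zeta$.*

Each test of this procedure keeps half of the users on the current policy. It perturbs the doses of the others by amounts spread evenly on a logarithmic scale. The next policy maximizes an importance-weighted score, and no merging is needed.

When $G\ge\sigma$, the lost share is $O((\sigma^2/G^2)^{\beta_R})$. Theorem 2 matches this dependence on $G$, up to logarithms.

## 5 Discussion

**Number of tests.** Fix $m$, $M$ and $p$. If $R\ge\log\log n/\log(1+2/m)$, then $\theta^R\le1/\log n$, and Theorem 1 gives regret $n^{-1/2}$ up to logarithms. Conversely, Theorem 2 allows that rate only if $\theta^R\log n=O(\log\log n)$. The number of tests needed is therefore

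$$(1+o(1))\,\frac{\log\log n}{\log(1+2/m)}.$$

**What concavity buys.** With one test, the exponent $1/(m+2)$ is the usual one for Lipschitz responses. Concavity improves the worst-case exponent only from the second test on.

**When one test is enough.** For a scalar dose, one test recovers 90% of the gain once $\sigma/G$ is below an absolute constant. Theorem 2 shows that a fully adaptive experiment needs the same order of users in the worst case, up to logarithms. Further tests matter when the lost share must be small.

## 6 Conclusion

For bounded outcomes, concave value and convex cost, $R$ tests learn a budgeted policy with exponent $\beta_R$, and no procedure does better in the worst case. The policy class enters only through $\log N$.

**Limitations.** The upper and lower bounds differ by logarithmic factors, and their constants deteriorate quickly with $m$. Algorithm 1 keeps a weight for every policy and uses a distribution obtained by a separation argument, so we claim no running time for it. Value lost and budget spent during the tests are not charged. Assumption (1) requires a known dose scale and does not follow from value being concave in cost. The curves in the lower bound have kinks, and smoother responses may allow faster rates.

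## A Related Work

**Budgeted assignment.** Casacuberta and Hardt (2026) show that allocating a binary treatment can take fewer samples than estimating its effects. Higbee (2026) designs experiments for constrained policy choice in parametric models. Our doses are continuous and our responses are nonparametric.

**Convex bandits.** Exploring at geometrically spaced scales goes back to Bubeck et al. (2015) and Bubeck and Eldan (2016), and Lattimore (2020) explores along level sets. Theorem 3 combines the first idea with the one-dimensional kernel of Bubeck et al. (2017). Carpentier et al. (2026) obtain the sharp rate for one scalar curve with sequential queries. These works do not give a trade-off in the number of batches.

**Limited adaptivity.** Doubly logarithmic batch counts are known for finitely many arms (Perchet et al., 2016) and linear models (Ruan et al., 2021). Loginov et al. (2026) study rounds for highly smooth functions. The closest work is Feng et al. (2022), whose batched Lipschitz bounds have exponents of a similar geometric form. Their problem has no features, and their rates depend on a zooming dimension that can be positive for a concave function. To our knowledge, the trade-off for arbitrary policy classes with concave responses is new, even without a budget.

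**Proof techniques.** The replay step follows approachability (Blackwell, 1956), in the exponential-weights form used by Gupta et al. (2022). The lower bound reveals one hidden layer per test, as in round-elimination arguments (Agarwal et al., 2017). The main new ingredient is Proposition 2.

## B Proofs

### B.1 Smoothing

*Proof of Proposition 1.* Write $y=\pi(x)$, $K=K_\pi$ and $L=L_\pi$.

*Step 1 (parts (a) and (b)).* Part (a) follows from concavity and $\mathbb ET=(m+1)/(m+2)$. The dose (2) lies in the convex set $K^+$, which contains $y$ and $K$. Given $T=t$, its density is at most $(\delta t)^{-m}/|K|$. Integrating against $(m+1)t^m\,dt$ gives (b).

*Step 2 (the level set has constant probability).* The pair $(T,T(Z-y))$ is uniform on the convex body $\{(t,z):0\le t\le1,\ z\in t(K-y)\}$. The variable $H=h(y+\delta T(Z-y))$ is a concave function of this pair. By the Brunn–Minkowski inequality, $P(s)=\mathbb P(H\ge s)$ is log-concave.

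Since $\mathbb P(P(H)\le u)\le u$ for $u\in[0,1]$, we have $\mathbb E\log P(H)\ge-1$. Jensen's inequality gives the classical bound $P(\mathbb EH)\ge1/e$. Thus $L$ has probability more than $1/3$ under $\mu_\pi$, and (b) gives the bound on $|L|$. The set $L$ is compact and convex because $h$ is upper semicontinuous and concave.

*Step 3 (the policy's dose is close to the level set).* By Fubini's theorem, for some $z\in K$ the interval $\{t\in[0,1]:y+\delta t(z-y)\in L\}$ has probability at least $1/3$ under $T$. Its endpoints therefore satisfy $t_2-t_1\ge1/(3(m+1))$. The corresponding points $y_1,y_2\in L$ satisfy

$$y=y_1+\frac{t_1}{t_2-t_1}(y_1-y_2)\in L+3(m+1)(L-L).\qquad\square$$

### B.2 Merging

*Proof of Proposition 2.*

*Step 1 (a subset of half the volume).* We claim that convex bodies $K\subset H$ with $|H|\le2|K|$ satisfy $H\subset K+\kappa_0(K-K)$.

Let $\Delta$ be a simplex of largest volume in $K$, with vertices $y_0,\dots,y_m$. The absolute value of the $i$th barycentric coordinate $a_i$ of a point is the volume ratio obtained by replacing $y_i$ with that point. Hence all coordinates are at most $1$ on $K$. This places $K$ in a translate of $-m\Delta$, so $|K|\le m^m|\Delta|$. On $H$ we then have $|a_i|\le|H|/|\Delta|\le2m^m$. Writing a point as $y_0+\sum_{i=1}^m a_i(y_i-y_0)$ proves the claim.

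*Step 2 (merging for a known function).* Fix an upper semicontinuous concave $h:A\to[-1,1]$. Order the policies $\pi_1,\dots,\pi_N$ by decreasing $\mu_\pi[h]$, and define the nested convex bodies

$$H_i=\operatorname{conv}(L_{\pi_1}\cup\dots\cup L_{\pi_i}).$$

By concavity, $h\ge\mu_{\pi_i}[h]$ on $H_i$.

Let $K$ be the largest old core among those of $\pi_1,\dots,\pi_i$. The old cores are nested, so $H_i\subset K^+$. Proposition 1(c), applied to a policy with core $K$, gives $|H_i|\ge\delta^m|K|/(3(m+1))$. Since $q\ge1/(J|K^+|)$ on $K^+$, every $H_i$ has both properties in (a).

Let $K'_{\pi_i}$ be the first set in $H_1\subset\dots\subset H_N$ with the same volume class as $H_i$. It is contained in $H_i$ and has at least half its volume. Proposition 1(c) and Step 1 give

$$\pi_i(x)\in H_i+3(m+1)(H_i-H_i)\subset K'_{\pi_i}+\kappa\,(K'_{\pi_i}-K'_{\pi_i}).$$

So $(K'_\pi)$ is a configuration satisfying (a), and $\langle h\rangle_{K'_\pi}\ge\mu_\pi[h]$ for every $\pi$.

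*Step 3 (removing the dependence on the function).* Let $\mathcal H$ be the set of concave functions $A\to[-1,1]$, viewed in $L^1(A)$. Each has an upper semicontinuous representative. The set $\mathcal H$ is convex. It is also compact, since its members are bounded and uniformly Lipschitz on compact subsets of the interior.

For a configuration $\mathcal K$ satisfying (a), put

$$\Phi(\mathcal K,h)=\sum_\pi w_\pi\big(\langle h\rangle_{K'_\pi}-\mu_\pi[h]\big).$$

This is linear and continuous in $h$. By Step 2, the open sets $\{h:\Phi(\mathcal K,h)>-\tau\}$ cover $\mathcal H$. Take a finite subcover, indexed by $\mathcal K_1,\dots,\mathcal K_l$. The convex set $\{(\Phi(\mathcal K_j,h))_{j\le l}:h\in\mathcal H\}$ is then disjoint from $(-\infty,-\tau]^l$. A separating hyperplane gives a probability vector $(p_j)$ with $\sum_jp_j\Phi(\mathcal K_j,h)\ge-\tau$ for all $h\in\mathcal H$. This proves (b). $\square$

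### B.3 Upper bound

We use a standard martingale bound. Let $\mathbb E_t$ denote expectation given the past before step $t$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_l$ be adapted, with $|\xi_t|\le W$ and $\mathbb E_t\xi_t^2\le2W$. If $b=\sqrt{Wd/l}\le1$, then $|\sum_t(\xi_t-\mathbb E_t\xi_t)|\le3bl$ with probability at least $1-2e^{-d}$.*

*Proof.* Put $a=b/W$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_te^{\pm a\xi_t}\le\exp(\pm a\mathbb E_t\xi_t+2a^2W)$. Markov's inequality bounds each one-sided deviation by $d/a+2aWl=3bl$, except with probability $e^{-d}$. $\square$

*Proof of Theorem 1.*

*Step 1 (rounding).* By John's ellipsoid theorem, after an affine change of coordinates $A$ contains the unit ball and lies in the ball of radius $m$. Take a $1/n$-net of $A$ with at most $(1+2mn)^m$ points. Replace each dose $\alpha$ of each policy by $\alpha'=(1-1/n)\hat\alpha$, where $\hat\alpha$ is a nearest net point.

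Then $\alpha'=(1-1/n)\alpha+z/n$ for some $z$ in the unit ball. By (1), $S^*$ falls by at most $2/n$. We run Algorithm 1 on the rounded class and use $S^*$ for its optimum.

Only finitely many dose vectors $(\pi(x))_\pi$ now occur. Since $\Phi$ is Lipschitz in $w$, the distributions in Proposition 2 can be chosen on a finite net of weights, with a smaller tolerance. All choices are therefore measurable.

*Step 2 (parameters).* Set

$$d=\log(14n^2N/\zeta),\qquad J=1+\Big\lceil\big(\tfrac m2+\log_2(3(m+1)8^m)\big)\log_2n\Big\rceil,\qquad \bar\sigma^2=\frac{2\cdot8^mk_0Jd}{n}.$$

The ratio $\bar\sigma/\sigma$ is bounded above and below in terms of $m$. If $\bar\sigma^2>1/2$, the theorem holds because regret is at most $2$.

Otherwise we may assume $R\le R_0:=\lfloor\log_2\bar\sigma^{-2}\rfloor$. Indeed, $\bar\sigma^{-\theta^{R_0}}\le2^{(R_0+1)\theta^{R_0}/2}\le k_m$, so the bound for $R_0$ tests implies the bound for any larger number. Define $b_0=1$ and

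$$n_r=\lfloor n2^{r-R-1}\rfloor,\quad \sigma_r^2=\frac{8^mk_0Jd}{n_r},\quad b_r=\sigma_r^{1-\theta}b_{r-1}^{\theta},\quad \delta_r=\frac{b_r}{8b_{r-1}}.\tag{3}$$

The $\sigma_r$ are nonincreasing, and $\sigma_r^2\le2^{R+1-r}\bar\sigma^2\le1$. By induction, $n^{-1/2}\le\sigma_r\le b_r\le b_{r-1}\le1$. The identity $m(1-\theta)=2\theta$ gives $W_rd/n_r=b_r^2$. Unrolling the recursion gives

$$b_R=\prod_{r=1}^R\sigma_r^{(1-\theta)\theta^{R-r}}\le2^{(m+2)/4}\,\bar\sigma^{1-\theta^R}.\tag{4}$$

By Proposition 2(a), every core after $r$ tests has volume at least $b_r^m\,(3(m+1)8^m)^{-r}$. As $r\le\log_2n$, this is at least $2^{1-J}$. So there are never more than $J$ distinct cores.

*Step 3 (estimates).* Fix a test $r$ and a grid price $\lambda$, and condition on the earlier tests. Let $\nu_{r,\pi}$ be the policy that draws a configuration from $\omega_{r-1}$ and gives the dose (2). Estimate its value and cost as in step 4 of the algorithm, with $\mu_{t,\pi}$ in place of $u_{t,\pi}$.

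All likelihood ratios lie in $[0,W_r]$ and have conditional mean $1$. The weights $w_t$ depend only on the past. So the conditional means of the summands of each estimate average to exactly the value or cost of the corresponding policy. By Lemma 1, each estimate is accurate to $3b_r$, except with probability $2e^{-d}$.

*Step 4 (no policy loses much in the merge).* The function $v(x,\cdot)-\lambda c(x,\cdot)$ is concave with values in $[-1,1]$. Proposition 2(b) therefore gives

$$\mathbb E_t\sum_\pi w_{t,\pi}\ell_{t,\pi}\le1/n.$$

Also $|\ell_{t,\pi}|\le W_r$ and $\mathbb E_t\ell_{t,\pi}^2\le2W_r$. With $a=b_r/W_r$, the potential $\Psi_t=\sum_\pi\exp(a\sum_{s\le t}\ell_{s,\pi})$ satisfies $\Psi_0=N$ and

$$\mathbb E_t\Psi_t=\Psi_{t-1}\,\mathbb E_t\sum_\pi w_{t,\pi}e^{a\ell_{t,\pi}}\le\Psi_{t-1}\exp(a/n+2a^2W_r).$$

By Markov's inequality, except with probability $Ne^{-d}$,

$$\frac1{n_r}\sum_t\ell_{t,\pi}\le3b_r+\frac1n\qquad\text{for every }\pi.\tag{5}$$

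A union bound over tests, prices and policies gives total failure probability at most $14n^2Ne^{-d}=\zeta$. We work on the complementary event. There, every candidate $\psi$ from test $r$ satisfies

$$F_{\lambda}(\psi)-12b_r\le\underline F_{\lambda}(\psi)\le F_{\lambda}(\psi)\qquad\text{for all }\lambda\in[0,1].\tag{6}$$

The left side of (5) is the difference between the estimates of $F_\lambda(\nu_{r,\pi})$ and $F_\lambda(\psi_{r,\lambda,\pi})$. The true difference is thus at most $15b_r+1/n$ at grid prices. For any $\lambda\in[0,1]$, let $\lambda^\circ$ be a nearest grid price. Each $F_\lambda(\psi)$ is $1$-Lipschitz in $\lambda$, and $2/n\le3b_r$, so

$$F_\lambda(\psi_{r,\lambda^\circ,\pi})\ge F_\lambda(\nu_{r,\pi})-18b_r.\tag{7}$$

*Step 5 (induction over tests).* By the minimax theorem and (6), the returned lottery has certified score $\underline S_R$ and true score at least $\underline S_R$. If $\underline S_R\ge S^*$ we are done. Otherwise $\underline S_r<S^*$ for every $r$, because $D_r$ increases with $r$.

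Fix an optimal lottery over $\Pi$. Let $Z_r$ be the policy that draws $\pi$ from this lottery and gives a uniform dose in its core under $\omega_r$. We prove:

- (i) $D_r(\lambda)\ge S^*$ for $\lambda\in[0,1]\setminus I_r$;
- (ii) $F_\lambda(Z_r)\ge S^*-240b_r$ for $\lambda\in I_r$.

For $r=0$, (i) is vacuous and (ii) holds because $F_\lambda\ge-1$ and $S^*\le1$. Assume both for $r-1$, and let $\lambda\in I_{r-1}$. The optimal lottery has $F_\lambda\ge S^*$. Proposition 1(a) and (ii) give

$$\mathbb E_\pi F_\lambda(\nu_{r,\pi})\ge S^*-240\,\delta_rb_{r-1}=S^*-30b_r,$$

where $\mathbb E_\pi$ averages over that lottery. With (7),

$$\mathbb E_\pi F_\lambda(\psi_{r,\lambda^\circ,\pi})\ge S^*-48b_r.\tag{8}$$

By (6), $D_r\ge S^*-60b_r$ on $I_{r-1}$. Outside $I_{r-1}$, (i) gives $D_r\ge S^*$. Hence

$$\underline S_r\ge S^*-60b_r.\tag{9}$$

A minimizer of $D_r$ lies in $I_{r-1}$, since $\underline S_r<S^*$. As $D_r$ is convex, the set defining $I_r$ is a nonempty closed interval. Every price removed from $I_{r-1}$ has $D_r>\underline S_r+60b_r\ge S^*$. This proves (i).

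Let $\bar\lambda$ be the midpoint of $I_r$. By (8) and the choice of $\omega_r$, $F_{\bar\lambda}(Z_r)\ge S^*-48b_r$. For $\lambda\in I_r$, the reflected price $\lambda'=2\bar\lambda-\lambda$ is also in $I_r$. Since $Z_r$ is a lottery over candidates from test $r$, (6) gives

$$F_{\lambda'}(Z_r)\le D_r(\lambda')+12b_r\le S^*+72b_r.$$

Finally, $F$ is affine in the price, so

$$F_\lambda(Z_r)=2F_{\bar\lambda}(Z_r)-F_{\lambda'}(Z_r)\ge S^*-168b_r.$$

This proves (ii). By (9) and Step 1, the regret is at most $60b_R+2/n$, and (4) completes the proof. $\square$

*Proof of Corollary 1.* Run the procedure with values $\rho Y^v$. Let $\mathrm{OPT}$ be the best value of a lottery over $\Pi$ within budget, and let $\varepsilon=k_m\sigma^{2\beta_R}$. The proof above bounds the certified score. It thus gives a policy $\psi$ and a known number $o\ge0$ with

$$c(\psi)\le C+o,\qquad \rho\,v(\psi)-o\ge\rho\,\mathrm{OPT}-\varepsilon.$$

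Use the cheap policy with probability $o/(o+\rho)$ and $\psi$ otherwise. The cost is at most $C$, and the value is at least $v(\psi)-o/\rho\ge\mathrm{OPT}-\varepsilon/\rho$. $\square$

### B.4 Lower bound

*Proof of Theorem 2.* All norms here are $\ell_\infty$ norms.

*Step 1 (instances).* Let $c(\alpha)=\frac12+\frac1{2m}\sum_i\alpha_i$ and $C=\frac12$. Group the cohorts into $M$ pairs. Each pair independently receives a random convex, $\frac12$-Lipschitz function $\varphi:A\to[0,1]$. Its two cohorts have Bernoulli values with means

$$\tfrac14+\tfrac12c(\alpha)-G\varphi(\alpha)\qquad\text{and}\qquad\tfrac14+\tfrac12c(\alpha)-G\varphi(-\alpha).$$

These means are concave, increasing in each coordinate, and lie in $[\frac18,\frac34]$. On that range, the Kullback–Leibler divergence between two Bernoulli laws is at most $10$ times the squared difference of their means.

Call $\alpha$ in the first cohort, and $-\alpha$ in the second, the *signed dose*. Every policy has $S\le F_{1/2}=\frac12-G\,\mathbb E\varphi(\text{signed dose})$. Giving both cohorts of each pair the same signed dose spends exactly $C$ and attains equality. So the regret is at least $G\,\mathbb E[\varphi(\text{signed dose})-\min\varphi]$, and the reference dose has regret at most $G$.

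Put

$$\epsilon^2=\min\Big\{1,\frac{M}{432\cdot32^m\,nG^2}\Big\}.$$

It suffices to prove a lower bound of $k_mG\epsilon^{1-\theta^R}$. Assume first that $\epsilon^{(1-\theta)\theta^{R-1}}\le1/8$.

*Step 2 (nested cones).* For $0\le r\le R$, let $e_r=2^{r-R-1}\epsilon^{1-\theta^r}$ and $s_r=2^re_r$. Then $s_0\le1/4$ and

$$s_r/s_{r-1}=4\epsilon^{(1-\theta)\theta^{r-1}}\le\tfrac12,\qquad e_r/e_{r-1}\le\tfrac14.$$

Set $z_0=0$. For $1\le r\le R+1$, draw $z_r$ uniformly from the cube of radius $s_{r-1}$ around $z_{r-1}$. Define

$$g_r(\alpha)=2\sum_{1\le i<r}e_i+2^{-r}\|\alpha-z_r\|,\qquad\varphi_r=\max_{1\le j\le r}g_j,\qquad\varphi=\varphi_{R+1}.$$

The function $\varphi$ is convex and $\frac12$-Lipschitz, with values in $[0,1]$. For $j>r$ we have $\|z_j-z_r\|\le2s_r$, and therefore

$$g_j(\alpha)-g_r(\alpha)\le4e_r-2^{-r-1}\|\alpha-z_r\|.$$

It follows that

$$0\le\varphi(\alpha)-\varphi_r(\alpha)\le4e_r\,\mathbf 1\{\|\alpha-z_r\|<8s_r\}.\tag{10}$$

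Also $g_r(z_{R+1})\le2\sum_{1\le i\le r}e_i\le g_{R+1}(z_{R+1})$ for $r\le R$. Hence $z_{R+1}$ minimizes $\varphi$, and

$$\varphi(\alpha)-\min\varphi\ge2^{-R-1}\|\alpha-z_{R+1}\|.\tag{11}$$

*Step 3 (each test uncovers one layer).* Fix a pair. Let $\mathbb P$ be the joint law of the instance, the data and the output. Let $\mathbb Q$ be the same law, except that in test $r$ this pair responds according to $\varphi_r$.

Under $\mathbb Q$, the doses of test $r$ are independent of $z_r$ given $z_1,\dots,z_{r-1}$. Each signed dose therefore falls within $8s_r$ of $z_r$ with probability at most $(8s_r/s_{r-1})^m$. A test contains at most $n/M$ users of the pair in expectation. The chain rule, (10) and $m(1-\theta)=2\theta$ give

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{160G^2n}{M}\sum_{r=1}^Re_r^2\Big(\frac{8s_r}{s_{r-1}}\Big)^m=\frac{160\cdot32^mG^2n\epsilon^2}{M}\sum_{r=1}^R4^{r-R-1}\le\frac18.$$

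By Pinsker's inequality, the total variation distance is at most $1/4$.

*Step 4 (the last layer stays hidden).* Let $\alpha$ be the signed dose that the output gives to a random user of the pair. Under $\mathbb Q$, given $\alpha$ and $z_1,\dots,z_R$, the point $z_{R+1}$ is uniform on a cube of radius $s_R$. Thus $\min\{1,\|\alpha-z_{R+1}\|/s_R\}$ has mean at least $1/2$ under $\mathbb Q$, and at least $1/4$ under $\mathbb P$.

Averaging (11) over pairs gives expected regret at least $Ge_R/8=G\epsilon^{1-\theta^R}/16$.

*Step 5 (the remaining case).* If $\epsilon^{(1-\theta)\theta^{R-1}}>1/8$, then $\epsilon\ge8^{-m/2}\epsilon^{1-\theta^R}$. Take $\varphi(\alpha)=\frac\epsilon2\|\alpha-z\|$, with $z$ uniform on $[-\frac12,\frac12]^m$. Under $\mathbb Q$, let the chosen pair respond according to $\varphi=0$. Then $\mathrm{KL}\le10G^2n\epsilon^2/M\le1/8$, and the argument of Step 4 gives expected regret at least $G\epsilon/16$.

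In both cases, some instance has expected regret at least the average over the random instance. $\square$

### B.5 Scalar doses

*Proof of Theorem 3.* Take $A=[0,1]$ and $d$ as in Appendix B.3.

*Step 1 (moving away from the boundary).* Replace each $\pi$ by $(1-2/n)\pi+1/n$. By (1), some lottery over the new class has score at least $S^\circ=S^*-4/n$.

If $|z-\pi(x)|\le n^{-2}$, then $z=(1-1/n)\pi(x)+y/n$ for some $y\in A$. Using $z$ in place of $\pi(x)$ therefore lowers value by at most $1/n$ and raises cost by at most $1/n$.

*Step 2 (the test).* Let $\psi_0$ be the reference policy. In test $r$, draw $z$ from $\psi_{r-1}(x)$ and record it. With probability $1/2$, give the dose $z$. Otherwise draw a dose from the density on $A$ proportional to

$$1/\max\{|\alpha-z|,\,n^{-2}\}.$$

The normalizing constant is at most $2+4\log n$.

*Step 3 (the candidates).* For $\delta\in\{1,\frac12,\frac14,\dots\}$, the candidate $\nu_{\pi,\delta}$ draws $z$ in the same way. It gives $z$ if $|z-\pi(x)|\le n^{-2}$. Otherwise it gives $\pi(x)+\delta U(z-\pi(x))$, with $U$ uniform on $[0,1]$.

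Given $z$, its likelihood ratio to the design is at most $W_\delta=(4+8\log n)/\delta$. By (1) and Step 1, at every price,

$$F_\lambda(\nu_{\pi,\delta})\ge(1-\tfrac\delta2)F_\lambda(\pi)+\tfrac\delta2F_\lambda(\psi_{r-1})-\tfrac2n.$$

Keep those $\delta$ for which $b(\delta)=\sqrt{W_\delta d/n_r}\le1$. Certify the importance-weighted estimates with margin $3b(\delta)$, and let $\psi_r$ be the lottery over these candidates with the best certified score. By Lemma 1, all estimates in all tests are accurate to their margins with probability at least $1-\zeta$. On that event, $g_r=(S^\circ-S(\psi_r))_+$ satisfies, for every retained $\delta$,

$$g_r\le\tfrac\delta2\,g_{r-1}+12b(\delta)+\tfrac2n.\tag{12}$$

*Step 4 (solving the recursion).* Put $\bar\sigma^2=4(4+8\log n)d/n$. As in Appendix B.3, we may assume $\bar\sigma^2\le1/2$ and $R\le\log_2\bar\sigma^{-2}$, and we use the sizes $n_r$ of (3). For the analysis, define

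$$\sigma_r^2=\frac{2(4+8\log n)d}{n_r},\qquad b_0=\max\{G/2,\sigma_1\},\qquad b_r=\sigma_r^{2/3}b_{r-1}^{1/3}.$$

Then $2/n\le\sigma_r\le b_r\le b_{r-1}\le1$. Choose a dyadic $\delta$ between $b_r/(2b_{r-1})$ and $b_r/b_{r-1}$. It satisfies $b(\delta)\le b_r$, so it is retained.

Since $g_0\le2b_0$, (12) gives $g_r\le26b_r$ by induction. Finally, $b_0\le\max\{G,2^{R/2}\bar\sigma\}$, and the computation in (4) yields

$$b_R\le k_1\,b_0^{3^{-R}}\,\bar\sigma^{1-3^{-R}}\le k_1\big(\sigma+G^{1-2\beta_R}\sigma^{2\beta_R}\big).$$

The regret is at most $g_R+4/n$, which completes the proof. $\square$
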